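# On the Exact Gap to the Outer Bound for the Semi-Deterministic Cognitive Interference Channel with Unidirectional Destination Cooperation

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the cognitive interference channel with unidirectional destination cooperation (CIFC-UDC), the secondary destination doubles as a relay for the primary user. We study finite-alphabet semi-deterministic channels, in which this destination observes a function of the inputs. For a tightened form of the outer bounds of Chu and Su and of Kazemi and Hashemgeloogerdi, we determine the exact worst-case ratio to the capacity region. When the relay link is out of band, 7/8 of the bound is always achievable, and channels built on projective planes show that 7/8 cannot be raised. For arbitrary relay links the sharp constant is 2/3. We also show that the high-interference-gain regime of Chu and Su contains only channels of zero capacity once the relay has two input letters, and we repair the first of its two conditions. Any two of three hypotheses (the repaired condition, the second condition, and an out-of-band link) make the bound tight. Under one of them alone, the worst-case ratio is exactly 3/2, 3/2 and 8/7, respectively.

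## I. INTRODUCTION

An unlicensed user has a better claim to a licensed band if it improves the service of the license holder. The *cognitive interference channel* (*CIFC*) of Devroye et al. [9] models help at the sending side: the secondary sender knows the primary message in advance. The *CIFC with unidirectional destination cooperation* (*CIFC-UDC*) of Chu [13] adds help at the receiving side, by letting the secondary destination relay. Chu and Su [14] gave general inner and outer bounds for this model, and showed that they meet for two classes. One class consists of the semi-deterministic channels in a "high-interference-gain regime".

Kazemi and Hashemgeloogerdi [16] later strengthened the outer bound with a second auxiliary variable and treated a "more capable" semi-deterministic class. Degraded channels were treated in [16], [18], and a variant in which both destinations decode the primary message in [15]. For general noisy relay observations one cannot expect a formula; see [19] for an account of recent noncomputability results on the relay channel.

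The semi-deterministic case looks much more promising, because it is solved for every model that the CIFC-UDC combines. These are the broadcast channel [4], the relay channel [5], the partially cooperative relay broadcast channel [10] (see also [17]), and the CIFC [12]. Their converses merge into one region $\mathcal R_o$, which lies inside the outer bounds of [14] and [16] and is the natural candidate for the capacity region. We know of no earlier example where it fails.

The main result of this paper is the exact worst-case ratio between $\mathcal R_o$ and the capacity region. We consider three conditions: strong interference at the secondary destination (C1), a less noisy primary destination (C2), and an out-of-band relay link (C3). Conditions (C1) and (C2) are those of [14], after a repair without which that regime is trivial.

| Semi-deterministic channels satisfying | Worst-case ratio |
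|---|---|
| no further condition | 3/2 |
| (C1) | 3/2 |
| (C2) | 3/2 |
| (C3) | 8/7 |
| any two of (C1), (C2), (C3) | 1 |

The constant 8/7 takes the most work. Its achievability part shares the relay link among several known strategies. Its converse part is a multi-letter incidence argument in a projective plane, and applies to every code.

Section II gives the model and the region $\mathcal R_o$. Section III proves the achievability results. Section IV presents the matching outer bounds and the three capacity results, and Section V concludes. The converse proofs are in the Appendices.

## II. NOTATIONS, DEFINITIONS AND CHANNEL MODEL

### A. Notations

All alphabets are finite and logarithms have base 2. We write $x^+=\max\{x,0\}$, $Y_2^{i}=(Y_{2,1},\dots,Y_{2,i})$ and $Y_{1,i}^n=(Y_{1,i},\dots,Y_{1,n})$. We say that $A$ *determines* $B$ if $B$ is a function of $A$. A Markov chain is written $A-B-C$. Auxiliary variables are always conditionally independent of the outputs given the inputs. Standard coding and entropy facts are taken from [1].

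### B. Definitions and Channel Model

*Definition 1:* A semi-deterministic CIFC-UDC has inputs $X_1$, $X_2$ and $X_3$, belonging to sender 1 (primary), sender 2 (cognitive) and destination 2. Destination 1 receives $Y_1\sim p(y_1|x_1,x_2,x_3)$ memorylessly, and destination 2 receives $Y_2=f(X_1,X_2,X_3)$.

The messages $W_1,W_2$ are independent and uniform. In a code of length $n$, $X_1^n$ is a function of $W_1$, $X_2^n$ is a function of $(W_1,W_2)$, and $X_{3,i}$ is a function of $Y_2^{i-1}$. Destination $j$ estimates $W_j$ from $Y_j^n$. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability.

*Definition 2:* The three conditions are as follows.

- (C1) $I(X_1;Y_2|X_3)\ge I(X_1;Y_1|X_3)$ for every $p(x_1,x_2,x_3)$.
- (C2) $I(U;Y_1|X_1,X_3)\ge I(U;Y_2|X_1,X_3)$ for every $p(u,x_1,x_2,x_3)$.
- (C3) $Y_2=f(X_1,X_2)$, and $Y_1=(Y,Y')$ has law $p(y|x_1,x_2)\,p(y'|x_3)$. The capacity of the link $p(y'|x_3)$ is denoted by $C_0$.

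The regime of [14, Definition 8] consists of (C2) and, in place of (C1),

$$I(X_1;Y_2|X_3)\ge I(X_1,X_3;Y_1)\quad\text{for every }p(x_1,x_2,x_3).\tag{II.1}$$

The more capable condition of [16] also implies (II.1). The following observation is our reason for using (C1) instead.

*Proposition 1:* If $|\mathcal X_3|\ge2$ and (II.1) holds, then $R_1=0$ throughout $\mathcal C$. If (C2) also holds, then $\mathcal C=\{(0,0)\}$.

*Proof:* Put probability 1/2 on each of two input triples with different $x_3$. The left side of (II.1) is zero, so the two triples induce the same law of $Y_1$. Two triples with the same $x_3$ can both be compared with a third. Hence $Y_1$ is independent of the inputs, and $R_1=0$. Condition (C2) with $U=X_2$ then gives $H(Y_2|X_1,X_3)=0$ for every input distribution. Thus $W_1$ determines $Y_2^n$, and $R_2=0$. ∎

*Definition 3:* A distribution $p(t,v,x_1,x_2,x_3)$ is *admissible* if $T$ determines $X_3$ and $V$ determines $(T,X_1)$. For such a distribution, let

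$$\begin{gathered}a=H(Y_2|X_1,X_3),\qquad h=H(Y_2|V),\\ D=\min\{I(V;Y_1),\ I(T;Y_2|X_3)+I(V;Y_1|T)\}.\end{gathered}$$

The region $\mathcal R_o$ is the closure of the union, over admissible distributions, of the nonnegative pairs satisfying

$$R_1\le D,\qquad R_2\le a,\qquad R_1+R_2\le D+h.\tag{II.2}$$

*Lemma 1:* $\mathcal C\subseteq\mathcal R_o$.

*Proof:* In Appendix A. The argument and its auxiliary variables are those of [10], [16]. ∎

We use the abbreviations

$$\begin{gathered}b=I(X_1;Y_2|X_3),\qquad k=a-h=I(V;Y_2|X_1,X_3),\\ \delta=I(V;Y_1|T)-I(V;Y_2|T),\qquad r=D-k.\end{gathered}$$

Since $b+k=I(V;Y_2|X_3)$, the chain rule gives

$$r=\min\{I(V;Y_1)-k,\ b+\delta\}.\tag{II.3}$$

Moreover, $\delta\le I(V;Y_1|T,Y_2)\le I(X_1,X_2;Y_1|X_3,Y_2)$ and $a+b=H(Y_2|X_3)$. Therefore

$$D+h=r+a\le I(X_1,X_2;Y_1,Y_2|X_3).\tag{II.4}$$

By (II.2) and (II.4), every pair in (II.2) satisfies the outer bounds [14, Theorem 2] and [16, Theorem 1], with the same auxiliary variables. The examples of Section IV therefore apply to those bounds too.

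*Definition 4:* The *gap* of a channel is $\inf\{t\ge1:\mathcal R_o\subseteq t\,\mathcal C\}$. The *worst-case ratio* of a class is the supremum of the gaps of its members.

Every pair in (II.2) is dominated by a convex combination of

$$P_1=(D,h)\qquad\text{and}\qquad P_2=(r^+,a).$$

As $\mathcal C$ is closed and convex, achievability needs to be checked only at these two points.

## III. NEW ACHIEVABLE RATE REGIONS FOR THE SEMI-DETERMINISTIC CIFC-UDC

We first record the coding theorems that we use.

*Lemma 2* ([12, Theorem VIII.1]): Consider a CIFC without a relay in which $Y_2$ is a function of $(X_1,X_2)$. If $V$ determines $X_1$, then every nonnegative pair with $R_1\le I(V;Y_1)$, $R_2\le H(Y_2|X_1)$ and $R_1+R_2\le I(V;Y_1)+H(Y_2|V)$ is achievable.

In particular, $V=X_1$ achieves $(0,H(Y_2|X_1))$. Applying the lemma for each fixed $x_3$ and time-sharing gives, for every admissible distribution,

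$$\big((I(V;Y_1|X_3)-k)^+,\ a\big)\in\mathcal C.\tag{III.1}$$

*Lemma 3* (special cases of [14, Theorem 1]): Fix an admissible distribution.

(a) $P_1\in\mathcal C$.

(b) Suppose that $T$ determines $X_1$, and that $Q$ is a function of $X_3$ with $X_1-Q-X_3$. Then $(\alpha+\beta,a)\in\mathcal C$ whenever

$$\begin{gathered}0\le\alpha\le b,\qquad 0\le\beta\le\min\{\delta,\ I(V;Y_1|Q,X_1)-k\},\\ \alpha+\beta\le I(V;Y_1)-k.\end{gathered}\tag{III.2}$$

*Proof:* We use the notation of [14, Theorem 1]. Unlisted auxiliary variables are constant, and unlisted rates are zero.

For (a), take $(U_{1p},U_1,V_1,V_2)=(X_3,T,V,Y_2)$ and

$$\begin{gathered}R_{1P}=\min\{I(T;Y_1),I(T;Y_2|X_3)\},\qquad R_{11}=I(V;Y_1|T),\\ R_{22}=h,\qquad R'_{22}=I(V;Y_2|T).\end{gathered}$$

The binning constraints hold with equality, and $L_{22}=R_{22}+R'_{22}=H(Y_2|T)$. The decoding constraints reduce to $R_{1P}+R_{11}\le I(V;Y_1)$, $R_{11}\le I(V;Y_1|T)$, $R_{1P}+L_{22}\le H(Y_2|X_3)$ and $L_{22}\le H(Y_2|T)$. All four hold, and $R_{1P}+R_{11}=D$.

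For (b), take $(U_{1p},U_1,U_{2p},U_2,V_{12},V_2)=(Q,X_1,X_3,T,V,Y_2)$ and

$$\begin{gathered}R_{1P}=\alpha,\qquad R_{1B}=\beta,\qquad R'_{1B}=I(V;Y_2|T),\\ R_{2P}=I(T;Y_2|X_1,X_3),\qquad R_{22}=H(Y_2|T).\end{gathered}$$

Then $R_2=a$, $R_{2P}+R'_{1B}=k$, and the binning constraints hold. The constraints of destination 2 reduce to $\alpha\le b$. Those of destination 1 are the other upper bounds in (III.2). ∎

*Theorem 1:* Every semi-deterministic CIFC-UDC satisfies $\frac23\mathcal R_o\subseteq\mathcal C$.

*Proof:* Fix an admissible distribution and put

$$x=\max\big\{\min\{I(X_1,X_3;Y_1),\,b\},\ I(V;Y_1|X_3)-k\big\}.$$

Then $(x,a)\in\mathcal C$, by Lemma 3(a) with $T=V=(X_1,X_3)$ and by (III.1). Since $I(T;Y_2|X_3)\le b+k$ and $I(V;Y_1|T)\le I(V;Y_1|X_3)$,

$$D\le\min\{I(X_3;Y_1),\,b+k\}+I(V;Y_1|X_3)\le2(x+k).$$

Hence $\frac23x+\frac13D\ge\frac23r$. The achievable pair $\frac23(x,a)+\frac13P_1$ therefore dominates $\frac23P_2$. ∎

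We next turn to out-of-band links. Under (C3), we may replace $X_3$ by a new input that is independent of $(T,V,X_1,X_2)$ and achieves $C_0$, and append it to $T$ and $V$. This preserves $h$ and $I(V;Y_1|T)$. It does not decrease $a$, $I(T;Y_2|X_3)$ or $I(V;Y_1)$. We always make this replacement under (C3), so that

$$\begin{gathered}a=H(Y_2|X_1),\qquad b=I(X_1;Y_2),\\ D=I(V;Y)+\min\{C_0,\ I(T;Y_2)-I(T;Y)\}.\end{gathered}\tag{III.3}$$

*Lemma 4:* Assume (C3) with $C_0>0$, and fix such a distribution. There is a nonnegative, nondecreasing, concave function $\phi$ on $[0,\infty)$ such that $(\phi(C_0),a)\in\mathcal C$ and

$$\phi(0)\ge I(V;Y)-k,\tag{III.4.A}$$

$$\phi(C)\ge\min\{C,b\},\tag{III.4.B}$$

$$\phi(C)\ge\min\{I(X_1,X_2;Y)+C,\ I(X_1,X_2;Y,Y_2)\}-a.\tag{III.4.C}$$

*Proof:* Replace the link by an $nC$-bit function of $Y_2^n$, delivered to destination 1 after the block. The closure of the set of achievable triples $(R_1,R_2,C)$ is convex by time-sharing, and it contains $(0,a,0)$. Let $\phi(C)$ be the largest $R_1$ for which it contains $(R_1,a,C)$. Then $\phi$ is nonnegative, nondecreasing and concave.

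In the actual channel, the index produced in one block can be sent over the link during the next block. An arbitrarily small fraction of idle time absorbs any small excess in its rate. Thus $(\phi(C_0),a)\in\mathcal C$.

Lemma 2 gives (III.4.A). For (III.4.B), superposition coding lets destination 2 decode both messages at rates approaching $(b,a)$. It then forwards $W_1$, so $\phi(b)\ge b$. Concavity and monotonicity give the claim.

For (III.4.C) we use hash-and-forward, as in [11]. Let $\psi(Y_2^N)$ be a Slepian–Wolf index [2] for i.i.d. inputs and side information $Y^N$, with rate slightly above $H(Y_2|Y)$. Apply Lemma 2 to the $N$-letter CIFC with outputs $(Y^N,\psi(Y_2^N))$ and $Y_2^N$, using i.i.d. inputs and the auxiliary variable $(X_1^N,X_2^N)$. Since $H(Y_2^N|Y^N,\psi(Y_2^N))=o(N)$,

$$\phi(H(Y_2|Y))\ge I(X_1,X_2;Y,Y_2)-a=I(X_1,X_2;Y)+H(Y_2|Y)-a.$$

Lemma 2 also gives $\phi(0)\ge I(X_1,X_2;Y)-a$. Concavity and monotonicity again finish the proof. ∎

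*Theorem 2:* Every semi-deterministic CIFC-UDC satisfying (C3) has $\frac78\mathcal R_o\subseteq\mathcal C$.

*Proof:* We must show that $\frac78P_2\in\mathcal C$. Put $c=D-I(V;Y)$. By (III.3), $c\le C_0$ and $c\le b+k$.

If $c\le0$, then (III.1) achieves $P_2$. If $k=0$, then $P_2=P_1$. Otherwise let $x=\phi(c)$, so that $(x,a)\in\mathcal C$. We may assume that the loss $\lambda=r-x$ is positive.

Since $c>0$, the function $\phi$ has a supporting line at $c$. That is, for some $\nu$,

$$\phi(C)\le x+\nu(C-c)\quad\text{for all }C\ge0.$$

We test this line at three points.

At $C=c+h$, (III.4.C) and (II.4) give $\phi(C)\ge r$. Hence

$$\lambda\le\nu h.\tag{III.5.A}$$

At $C=0$, (III.4.A) gives $\phi(0)\ge r-c$. Hence

$$\lambda\le(1-\nu)c.\tag{III.5.B}$$

In particular, $h>0$ and $0<\nu<1$. At $C=(c-k)^+\le b$, (III.4.B) gives $\phi(C)\ge C$. Hence

$$x\ge\nu c+(1-\nu)(c-k)^+\ge c-(1-\nu)k.\tag{III.5.C}$$

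Because $a=k+h$, (III.5.C) implies $r+a\ge\lambda+c+\nu k+h$. Using (III.5.A) and (III.5.B), we obtain

$$\frac{r+a}{\lambda}+\frac ak\ \ge\ 2+\Big(\frac1{1-\nu}+\frac1\nu\Big)+\Big(\frac kh+\frac hk\Big)\ \ge\ 8.\tag{III.6}$$

If $k\le a/8$, then $P_1=(r+k,a-k)$ dominates $\frac78P_2$. Otherwise, time-share between $P_1$ and $(r-\lambda,a)$, with weight $a/(8k)$ on $P_1$. This gives $R_2=\frac78a$ and

$$R_1-\frac78r=\frac\lambda8\Big(\frac{r+a}{\lambda}+\frac ak-8\Big),$$

which is nonnegative by (III.6). ∎

*Remark 1:* Equality throughout (III.6) requires $r=k=h=c$ and $\lambda=r/2$. The first channel of the next section has these proportions asymptotically.

## IV. NEW OUTER BOUNDS AND THREE CAPACITY RESULTS

For a prime power $q$, the projective plane of order $q$ has $q^2+q+1$ points and as many lines. Each line contains $q+1$ points, and each point lies on $q+1$ lines. Two distinct points lie on one line, and two distinct lines meet in one point.

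By König's edge-coloring theorem, the incident point–line pairs have a coloring $\chi$ with $q+1$ colors in which pairs sharing a point or a line get different colors.

*Definition 5:* In the *plane channel*, $X_1$ and $X_2$ are points, and $X_3\in\{1,\dots,q+1\}$. Let $\Lambda$ be the line through $X_1$ and $X_2$. When the points coincide, $\Lambda$ is a line through that point, fixed in advance. The outputs are

$$Y_2=X_2,\qquad Y_1=(Y,X_3),\qquad Y=\chi(X_1,\Lambda).$$

This channel is deterministic and satisfies (C3).

*Theorem 3:* Let $m=\log(q+1)$. For the plane channel, $(\log q,\,2\log q)\in\mathcal R_o$, whereas every pair in $\mathcal C$ satisfies

$$2R_1+3R_2\le7m+3\sqrt{m\log(m+1)}+5.\tag{IV.1}$$

*Proof:* Let $(X_1,X_2)$ be a uniform pair of distinct points, and let $X_3$ be uniform and independent of them. Take $T=(\Lambda,X_3)$ and $V=(T,X_1)$. Then

$$I(V;Y_1)=2m,\qquad I(V;Y_1|T)=m,\qquad I(T;Y_2|X_3)=\log\frac{q^2+q+1}{q+1}\ge\log q.$$

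Thus $D\ge m+\log q$. Also $a=m+\log q$ and $h=\log q$, which proves the first claim. The bound (IV.1) is proved in Appendix B. ∎

*Remark 2:* Destination 1 can read $X_1$ once it knows $\Lambda$. The region $\mathcal R_o$ charges the link only $I(\Lambda;X_2)\approx m$ bits for this knowledge. The relay, however, does not know which line through $X_2$ is the relevant one, and describing $X_2$ itself takes about $2m$ bits.

*Remark 3:* The capacity region of the plane channel is determined to first order. Lemma 3(a) achieves $(2m,m)$ up to $o(m)$. Lemma 4 and (II.4) give $\phi(m)\ge\frac12\phi(2m)\ge\frac12\log q$, so $(m/2,2m)$ is achievable up to $o(m)$. Consequently, $\mathcal C/m$ converges to

$$\{(R_1,R_2)\ge0:\ R_1\le2,\ R_2\le2,\ 2R_1+3R_2\le7\}.$$

At the largest secondary rate, $\mathcal R_o$ thus promises twice the true primary rate, to first order.

An in-band link allows a larger gap, because the channel can force the relay to agree with sender 1.

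*Definition 6:* In the two *gated channels*, $G$, $S$, $B$ and $X_3$ belong to the field with $2^m$ elements. The gate is open when $G=X_3$. When it is closed, both destinations receive an erasure symbol $*$. When it is open, $Y_2=S$ and the following holds.

- In channel I, $X_1=G$, $X_2=(S,B)$ and $Y_1=(X_3,N,NS+B)$, where $N$ is independent uniform noise.
- In channel II, $X_1=(G,B)$, $X_2=S$ and $Y_1=(X_3,S+B)$.

In channel I, given $(Y_2,X_3)$, either $X_1$ or $Y_1$ is constant. Hence $X_1-(Y_2,X_3)-Y_1$, and (C1) holds. In channel II, $(X_1,Y_1)$ determines $Y_2$, so (C2) holds.

*Theorem 4:* For both gated channels, $(m,m)\in\mathcal R_o$, whereas every pair in $\mathcal C$ satisfies

$$R_1+2R_2\le2m+4.\tag{IV.2}$$

*Proof:* Let $X_3,S,B$ be independent and uniform, and let $G=X_3$. With $T=(X_3,S)$ and $V=(T,B)$ we get $D=2m$, $a=m$ and $h=0$. This proves the first claim. The bound (IV.2) is proved in Appendix C. ∎

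Each example satisfies one of the three conditions. A second condition removes the gap entirely.

*Theorem 5:* If a semi-deterministic CIFC-UDC satisfies any two of (C1), (C2) and (C3), then $\mathcal C=\mathcal R_o$.

*Proof:* By Lemmas 1 and 3(a), it is enough to achieve $P_2$ for every admissible distribution.

*Conditions (C2) and (C3).* If $C_0=0$, use (III.1). Otherwise, apply (C2) with $U=X_2$ conditionally on each value of $V$. This gives $h\le I(X_2;Y|V)$, and so

$$r+a=D+h\le I(X_1,X_2;Y)+C_0.$$

Together with (II.4) and (III.4.C), this yields $r\le\phi(C_0)$.

*A reduction under (C1).* Replacing $T$ by $(T,X_1)$ increases $\delta$ by $I(X_1;Y_2|T)-I(X_1;Y_1|T)$. This is nonnegative by (C1), applied conditionally on $T$. If $\delta$ is then negative, replacing $V$ by $T$ increases both terms of (II.3) by $-\delta$. Neither step changes $a$. We may therefore assume that $T$ determines $X_1$ and that $\delta\ge0$.

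*Conditions (C1) and (C2).* Condition (C2) with $U=T$ gives

$$I(V;Y_1)-k\ \ge\ I(V;Y_1|X_1,X_3)-k\ \ge\ \delta.$$

By (II.3), Lemma 3(b) applies with $Q=X_3$, $\beta=\delta$ and $\alpha=r-\delta$.

*Conditions (C1) and (C3).* Here $X_1$ and $X_3$ are independent, so

$$I(X_1;Y_1)\le I(X_1;Y_1|X_3)\le b.$$

Put $e=I(V;Y_1|X_1)-k$. Then $r=\min\{I(X_1;Y_1)+e,\ b+\delta\}$. If $e<0$, then (III.1) with $T=V=(X_1,X_3)$ achieves $P_2$. If $e\ge0$, then Lemma 3(b) applies with $Q$ constant, $\beta=\min\{\delta,e\}$ and $\alpha=r-\beta\in[0,b]$. ∎

*Corollary 1:* The worst-case ratios are those in the table of Section I. In each of its first four rows, the additive distance between $\mathcal R_o$ and $\mathcal C$ is also unbounded.

*Proof:* Theorems 1, 2 and 5 give the upper bounds. By Theorem 4, each gated channel has gap at least $3m/(2m+4)$, which tends to 3/2. By Theorem 3, the plane channel has gap at least

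$$\frac{8\log q}{7m+3\sqrt{m\log(m+1)}+5},$$

which tends to 8/7. In each family, the exhibited point of $\mathcal R_o$ violates (IV.1) or (IV.2) by $m-o(m)$. ∎

## V. CONCLUSION

For the semi-deterministic CIFC-UDC, we have found how much any converse can improve on $\mathcal R_o$ in the worst case. The factor is 3/2 in general and 8/7 with an out-of-band link. The compound model thus behaves differently from its four constituent models, for which bounds of this form are tight.

We have also replaced the degenerate high-interference-gain regime by three classes on which $\mathcal R_o$ is the capacity region. In each class, neither of the two hypotheses can be dropped. We have not determined the capacity region of every channel that satisfies just one of them.

## APPENDIX A
## PROOF OF LEMMA 1

Throughout the Appendices, $\varepsilon_n\to0$ along a sequence of reliable codes. Fano's inequality gives

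$$nR_1\le I(W_1;Y_1^n)+n\varepsilon_n,\qquad nR_2\le H(Y_2^n|W_1)+n\varepsilon_n.\tag{A1}$$

Let $T_i=(Y_2^{i-1},Y_{1,i+1}^n)$ and $V_i=(W_1,T_i)$. For any random variable $\Omega$, telescoping gives the sum identity of [3] in the form

$$H(Y_1^n|\Omega)-H(Y_2^n|\Omega)=\sum_{i=1}^n\big[H(Y_{1,i}|\Omega,T_i)-H(Y_{2,i}|\Omega,T_i)\big].\tag{A2}$$

The messages determine $Y_2^n$ and all inputs, so $V_i-(X_{1,i},X_{2,i},X_{3,i})-Y_{1,i}$. Choose a uniform time index and append it to $T_i$ and $V_i$. The resulting distribution is admissible.

We have $H(Y_2^n)\le nH(Y_2|X_3)$. Hence (A2), with $\Omega$ constant, gives

$$H(Y_1^n)\le n\min\{H(Y_1),\ I(T;Y_2|X_3)+H(Y_1|T)\}=n[D+H(Y_1|V)].$$

The chain rule gives $H(Y_1^n|W_1)\ge nH(Y_1|V)$ and $H(Y_2^n|W_1)\le na$. Finally, (A2) with $\Omega=W_1$ gives

$$H(Y_2^n|W_1)-H(Y_1^n|W_1)=n[h-H(Y_1|V)].$$

Substituting in (A1) yields (II.2) up to $2\varepsilon_n$, and $\mathcal R_o$ is closed. ∎

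## APPENDIX B
## PROOF OF THE OUTER BOUND IN THEOREM 3

Incident point–line pairs are a classical example of mutual information that cannot be extracted [7]. We exploit this geometry by taking conditionally independent copies, a device familiar from [8].

Fix a code. Write $\mathbf S=X_2^n$, $\mathbf Y=Y^n$, $J=X_3^n$ and $M=(W_1,\mathbf Y)$, and let $\ell=\sqrt{m\log(m+1)}$. We use three facts.

- $\mathbf S$ determines $J$, and $(W_1,\mathbf S)$ determines $\mathbf Y$.
- $M$ determines $X_1^n$ and $\Lambda^n$, because $\chi$ is a proper coloring.
- $H(\mathbf S)\le2nm$ and $H(\mathbf Y,J)\le2nm$.

By (A1), it suffices to bound $\Theta=2I(W_1;\mathbf Y,J)+3H(\mathbf S|W_1)$. Since $H(\mathbf Y,J|W_1)=H(\mathbf S|W_1)-H(\mathbf S|M,J)$,

$$\Theta=2H(\mathbf Y,J)+H(\mathbf S|W_1)+2H(\mathbf S|M,J).\tag{B1}$$

*Step 1: The lines that the relay can nearly predict.* Consider all random sets $\mathcal H\subseteq\{1,\dots,n\}$ that are functions of $(W_1,W_2)$. To each one associate $K=(\mathcal H,(\Lambda_i)_{i\in\mathcal H})$. Among these finitely many choices, fix one that maximizes

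$$\ell\,\mathbb E|\mathcal H|-H(K|\mathbf S).$$

The empty set has value zero, so

$$H(K|\mathbf S)\le n\ell.\tag{B2}$$

Let $\mathcal H^+$ consist of the indices $i\notin\mathcal H$ at which the realized line $\Lambda_i$ has conditional probability at least $1/m$ given $(\mathbf S,K)$. Given $(\mathbf S,K)$, each coordinate has at most $m$ such lines. Enlarging $\mathcal H$ to $\mathcal H\cup\mathcal H^+$ therefore raises $H(K|\mathbf S)$ by at most $n\log(m+1)$. Maximality gives $\ell\,\mathbb E|\mathcal H^+|\le n\log(m+1)$, that is,

$$m\,\mathbb E|\mathcal H^+|\le n\ell.\tag{B3}$$

Put $\eta=m\,\mathbb E|\mathcal H|$ and $P=(\mathcal H,(X_{1,i})_{i\in\mathcal H})$.

*Step 2: Two lines through the secondary point.* Let $M'$ be a conditionally independent copy of $M$ given $(\mathbf S,K)$, and let $\Lambda_i'$ be its lines. Both $\Lambda_i$ and $\Lambda_i'$ contain $X_{2,i}$. They determine this point if they differ, and leave $2^m$ possibilities if they coincide.

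For $i\notin\mathcal H\cup\mathcal H^+$, the conditional probability that they coincide, given $(\mathbf S,K,M)$, is less than $1/m$. By (B3),

$$H(\mathbf S|M,M')\le m\,\mathbb E|\{i:\Lambda_i=\Lambda_i'\}|\le\eta+n\ell+n.\tag{B4}$$

Conditional independence gives $I(\mathbf S;M,M'|J,K)\le2I(\mathbf S;M|J,K)$. Consequently,

$$2H(\mathbf S|M,J,K)\le H(\mathbf S|J,K)+H(\mathbf S|M,M').\tag{B5}$$

By (B2),

$$H(\mathbf S|J,K)=H(\mathbf S,K)-H(J,K)\le2nm+n\ell-H(J,K).$$

Also $H(K|M)\le H(\mathcal H)\le n$, so $H(\mathbf S|M,J)\le H(\mathbf S|M,J,K)+n$. Combining these bounds with (B4) and (B5),

$$2H(\mathbf S|M,J)\le2nm+\eta-H(J,K)+n(2\ell+3).\tag{B6}$$

*Step 3: The other terms of (B1).* The pair $(K,P)$ determines the coordinates of $\mathbf Y$ in $\mathcal H$. Hence

$$H(\mathbf Y,J)\le H(J,K)+H(P|K)+nm-\eta.\tag{B7}$$

The pair $(W_1,\mathcal H)$ determines $P$. Hence

$$H(\mathbf S|W_1)\le n+H(\mathbf S|P)\le n+H(K|P)+H(\mathbf S|K).\tag{B8}$$

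In (B1), bound one copy of $H(\mathbf Y,J)$ by $2nm$ and the other by (B7). Then apply (B6) and (B8). The terms $\eta$ and $H(J,K)$ cancel, leaving

$$\Theta\le5nm+\big[H(P|K)+H(K|P)+H(\mathbf S|K)\big]+n(2\ell+4).\tag{B9}$$

*Step 4: Two lines through the primary point.* Extend $(K,P)$ to a Markov chain $K-P-\tilde K-\tilde{\mathbf S}$, in which $(P,\tilde K)$ has the law of $(P,K)$ and $(\tilde K,\tilde{\mathbf S})$ has the law of $(K,\mathbf S)$. Since $P$ records $\mathcal H$, the variables $K$ and $\tilde K$ have the same index set. Let $\mathcal F\subseteq\mathcal H$ be the set of indices at which their lines agree, and put $\zeta=m\,\mathbb E|\mathcal F|$.

For $i\in\mathcal H$, both lines contain $X_{1,i}$. Thus $H(P|K,\tilde K)\le\zeta$, and

$$H(P|K)+H(K|P)=H(P,\tilde K|K)\le H(\tilde K|K)+\zeta.\tag{B10}$$

For $i\in\mathcal F$, the $i$th point of $\tilde{\mathbf S}$ lies on the $i$th line of $K$. Thus

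$$H(\tilde{\mathbf S}|K)\le H(\mathcal F)+H(\tilde{\mathbf S}|K,\mathcal F)\le n+2nm-\zeta.$$

Using the Markov chain and (B2),

$$\begin{aligned}H(\tilde K|K)+H(\mathbf S|K)&=H(\tilde K,\tilde{\mathbf S}|K)\\&\le H(\tilde{\mathbf S}|K)+H(\tilde K|\tilde{\mathbf S})\\&\le2nm-\zeta+n(\ell+1).\end{aligned}\tag{B11}$$

By (B10) and (B11), the bracket in (B9) is at most $2nm+n(\ell+1)$. Therefore $\Theta\le n(7m+3\ell+5)$, and (IV.1) follows from (A1). ∎

## APPENDIX C
## PROOF OF THE OUTER BOUND IN THEOREM 4

We need an entropy version of the leftover hash lemma [6]. If $N$ is uniform and independent of an arbitrary pair $(S,B)$ of field elements, then

$$H(NS+B|N)\ge H(S)-1.\tag{C.1}$$

To prove it, represent $B$ as a function of $S$ and a variable independent of $(S,N)$. Conditioning on that variable preserves $H(S)$ and cannot increase the left side. We may thus assume that $B$ is a function of $S$.

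Two distinct values of $S$ then give the same $NS+B$ for exactly one $N$. So the total mass of the values colliding with $s$, including $s$ itself, has mean at most $p(s)+2^{-m}$. Jensen's inequality gives

$$H(NS+B|N)\ge H(S)-\sum_{s:\,p(s)>0}p(s)\log\Big(1+\frac{2^{-m}}{p(s)}\Big).$$

By Jensen's inequality again, the sum is at most $\log2=1$. This proves (C.1).

Now fix a code for either gated channel. Let $A_i=X_{3,i}$ if the gate is open at time $i$, and $A_i=*$ otherwise. Each of $Y_1^n$ and $Y_2^n$ determines $A^n$. Given $W_1$, the sequence $A^n$ is determined by the set of open times, so $H(A^n|W_1)\le n$. With $\Omega=(W_1,A^n)$, (A1) implies

$$nR_1\le I(\Omega;Y_1^n)+n\varepsilon_n,\qquad nR_2\le H(Y_2^n|\Omega)+n+n\varepsilon_n.\tag{C.2}$$

Since $Y_2$ takes at most $2^m+1$ values,

$$H(Y_2^n|\Omega)\le H(Y_2^n|A^n)\le n(m+1)-H(A^n).\tag{C.3}$$

We claim that both channels also satisfy

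$$I(\Omega;Y_1^n)+H(Y_2^n|\Omega)\le n(m+1)+H(A^n).\tag{C.4}$$

In channel II, $H(Y_1^n)\le H(A^n)+nm$, and $(\Omega,Y_1^n)$ determines $Y_2^n$. The claim follows.

In channel I, let $\omega\le n$ be the expected number of open times. Then $H(Y_1^n)\le H(A^n)+2m\omega$. With $T_i$ as in Appendix A, the noise $N_i$ is independent of $(\Omega,T_i,S_i,B_i)$.

Condition on a value of $(\Omega,T_i)$. If the gate is closed, both outputs at time $i$ are constant. If it is open, (C.1) shows that the entropy of $Y_{1,i}$ exceeds that of $Y_{2,i}$ by at least $m-1$. By (A2),

$$H(Y_1^n|\Omega)-H(Y_2^n|\Omega)\ge(m-1)\omega.$$

The left side of (C.4) is therefore at most $H(A^n)+(m+1)\omega$, which proves the claim.

Adding (C.3) and (C.4), and using (C.2), gives $R_1+2R_2\le2m+4+3\varepsilon_n$. ∎
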